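# A randomized quasi-Newton LP-Newton method and the evaluation complexity of equations with nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to solve a constrained system of nonlinear equations in $n$ unknowns from a remote starting point. We assume that the Jacobian is Lipschitz continuous in the Frobenius norm and that an error bound holds uniformly along the Newton homotopy. The Jacobian may be rank deficient, and the constraint set need only be closed. Let $K$ be the Kantorovich number of the starting point, and let $q$ be the numerical nullity of the initial Jacobian, which is given. Without constraints, $q$ is the dimension of the solution set at the computed solution. For a fixed bound on the relative variation of the Jacobian in the spectral norm, a randomized quasi-Newton LP-Newton method reduces the Kantorovich number to one, with high probability, using $O(K\min\{n,q+K^2\})$ evaluations. It then halves the residual with every two further evaluations. For large $K$ and $n\ge C\ln K$, this order is optimal among all methods, whereas deterministic methods need order $Kn$ evaluations even when $q=0$. If the error bound also holds for perturbed right-hand sides, a deterministic method for $m$ equations needs only $O(K(n-m+K))$ evaluations.

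**Keywords:** constrained nonlinear equations; nonisolated solutions; error bound; quasi-Newton method; evaluation complexity.

**AMS Subject Classification:** 90C30; 65H10; 90C56; 68Q25

## 1. Introduction

This work concerns the number of function values needed, starting far from a solution, to find $z$ with

$$F(z)=0,\qquad z\in\Omega. \tag{1}$$

Here $\Omega\subseteq\mathbb R^n$ is nonempty and closed, and $F:\mathbb R^n\to\mathbb R^m$ is differentiable with

$$\|F'(z)-F'(w)\|_\star\le L\|z-w\|,\qquad\forall\,z,w\in\mathbb R^n, \tag{2}$$

where $L>0$ and $\|\cdot\|_\star$ is the Frobenius norm. For $v\ne0$ and $\tau>0$, put

$$\partial_\tau F(a,v)=\frac{F(a+hv)-F(a)}{h},\qquad h=\frac{2\tau}{L\|v\|^2}.$$

This quotient differs from $F'(a)v$ by at most $\tau$, and it costs one evaluation once $F(a)$ is known. We analyze the following procedure.

**Algorithm 1**

**Step 0:** choose $z^0\in\Omega$ with $F(z^0)\neq0$, a matrix $\bar M\in\mathbb R^{m\times n}$, positive numbers $\ell,\kappa,\theta,\delta,\tau$ and a positive integer $r$. Let $T_0$ be spanned by the eigenvectors of $\bar M^T\bar M$ with eigenvalue less than $1/\ell^2$. Set $k=0$ and

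$$q=\dim T_0,\qquad B=\big(\bar M(I-\Pi_{T_0})\big)^+,\qquad N=\lceil 2\|F(z^0)\|/\delta\rceil .$$

**Step 1:** if $k<N$, set $a=z^k$, draw independent standard Gaussian vectors $g_1,\dots,g_r\in\mathbb R^n$, and set

$$T=T_0+\operatorname{span}\big\{B\big(\bar Mg_i-\partial_\tau F(a,g_i)\big)\mid i=1,\dots,r\big\}.$$

When $q+r\ge n$, draw nothing and take $T=\mathbb R^n$ instead. Compute $\partial_\tau F(a,v)$ for each $v$ in an orthonormal basis of $T$. If $k\ge N$, keep the previous $a$, $T$, basis and quotients.

**Step 2:** set

$$y^k=\max\{0,1-(k+1)/N\}\,F(z^0),\qquad S_k=T+\operatorname{span}\{B(y^k-F(z^k))\}.$$

Complete the basis of $T$ to an orthonormal basis of $S_k$. Define $M_kv=\partial_\tau F(a,v)$ on this basis and $M_k=\bar M$ on $S_k^\perp$.

**Step 3:** set $z^{k+1}=z^k+d^k$, where $(d^k,\gamma_k)$ solves

$$\begin{array}{ll}\underset{d,\gamma}{\text{minimize}}&\gamma\\ \text{subject to}&\|F(z^k)-y^k+M_kd\|\le\kappa\gamma,\\ &\|d\|\le\gamma,\quad \operatorname{dist}(d,S_k)\le\theta\gamma,\\ &z^k+d\in\Omega.\end{array} \tag{3}$$

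**Step 4:** increase $k$ by one and return to Step 1.

Problem (3) is the subproblem of Martínez and Fernández [13], with a moving right-hand side and one more constraint. The matrix $M_k$ is the least change update of $\bar M$ that satisfies the secant equations along the basis of $S_k$.

The LP-Newton method [6] converges quadratically to nonisolated solutions under an error bound, and it was globalized in [7]. Both methods use Jacobians. In [13] these were replaced by secant updates and linear convergence was proved; a superlinear variant followed in [14]. These secant results are local, as are those for underdetermined systems in [19] and the explicit rates for Broyden's method in [11]. The recent method of Liu and Luo [12] does not require an accurate initial matrix, but it is local, assumes full rank, and uses products with the transposed Jacobian. The global quasi-Newton rates of Jiang and Mokhtari [10] require monotonicity.

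Far from a solution, the difficulty of (1) is measured by the Kantorovich number $K=\ell^2L\|F(z^0)\|$, where $\ell$ is the error bound constant. For uniformly surjective Jacobians, damped Newton methods reduce this number to one with $O(K)$ Jacobians [16, 17]. With finite differences, this means $O(Kn)$ function values. Lower bounds on the number of linearizations are studied in [20], and on the number of matrix-vector products for linear systems in [4]. We ask when secant information can remove the factor $n$ if only an error bound is available.

Suppose that the error bound holds uniformly for the systems $F(z)=sF(z^0)$, $z\in\Omega$, with $0\le s\le1$. For this summary, suppose also that $\bar M=F'(z^0)$ and that $\ell\|F'(z)-\bar M\|$ is at most a fixed, sufficiently large constant $\chi$. We prove the following about the number of evaluations needed to reach $\|F(z)\|\le1/(\ell^2L)$.

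- With high probability, Algorithm 1 uses $O(K\min\{n,q+K^2\})$ evaluations (Theorem 2.3). If $\Omega=\mathbb R^n$, then $q$ is the dimension of the solution set at the limit point (Corollary 2.4).
- For large $K$ and $n\ge C\ln K$, no randomized method improves this order. Deterministic methods need order $Kn$ evaluations, even without constraints and with $q=0$ (Theorem 3.6).
- If the error bound holds for all right-hand sides near the homotopy, which excludes redundant equations, a deterministic secant method uses $O(K(n-m+K))$ evaluations, whatever $\chi$ is (Theorem 2.5).

Thus, in the worst case under the error bound alone, no deterministic updating rule improves on the order of finite differences, while a randomized rule can make the cost independent of $n$ and $m$. The upper bounds are proved for arbitrary $\bar M$ and $\chi$.

Random products with the error matrix reveal its dominant range, but not the directions on which it is large. The main observation is that the range suffices. If $F'(a)d\approx p$, then $d$ is close, modulo $T_0$, to $Bp$ plus a vector in the range of $B(\bar M-F'(a))$. Hence the step supplied by the error bound lies near the small subspace $S_k$, and the Jacobian has to be learned only there.

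Several tools come from earlier work: the randomized range finder [8], bounded deterioration [1], and the Lyusternik–Graves iteration [5]. The lower bounds combine a hidden path, as in [9], with resisting oracles and random directions, as in [2, 15].

Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, $\mathcal B_\rho(z)$ is a closed ball, $\Pi_S$ is the orthogonal projector onto $S$, and $A^+$ is the pseudoinverse. The letters $C$ and $c_0$ denote positive absolute constants, which may change between occurrences. Arithmetic is exact, and ties are broken by any measurable rule.

## 2. Global convergence

Problem (3) always has a solution. Indeed, $(0,\|F(z^k)-y^k\|/\kappa)$ is feasible, and the feasible points with no larger value of $\gamma$ form a compact set. Note also that

$$\|B\|\le\ell,\qquad B\bar M=I-\Pi_{T_0}.$$

Let $R=\|F(z^0)\|$, $\Sigma=\{sF(z^0)\mid0\le s\le1\}$ and $Z(y)=\{z\in\Omega\mid F(z)=y\}$.

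**Assumption 1** For every $y\in\Sigma$ and every $w\in\Omega$ with $\|F(w)-y\|\le1/(\ell^2L)$,

$$\operatorname{dist}(w,Z(y))\le\ell\|F(w)-y\|. \tag{4}$$

This is the error bound of [6, 13], imposed uniformly along the homotopy. If (4) holds only for smaller residuals, one can increase $L$. Any other homotopy $H(x,s)=0$ with $H(x^0,1)=0$ is brought to this form by taking $z=(x,s)$ and $F(z)=(H(x,s),s)$.

Fix numbers $K\ge1$, $\sigma\ge0$ and $\chi\ge1$ such that

$$\ell^2LR\le K,\qquad \ell\|\bar M-F'(z^0)\|_\star\le\sigma,\qquad \ell\|\bar M-F'(a)\|\le\chi\quad\forall\,a\in\mathcal B_{2\ell R}(z^0). \tag{5}$$

By (2), the choice $\chi=\sigma+2K$ is always admissible. The parameters of Algorithm 1 are

$$\kappa=\frac1{4\ell},\quad\theta=\frac1{8\chi},\quad\delta=\frac{\theta}{6\ell^2L},\quad\tau=\frac{\theta}{16\ell\sqrt n},\quad r\in4\mathbb N,\quad \sqrt r\ge\frac{64(\sigma+2K)}{\theta}. \tag{6}$$

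In particular, $N\le97\chi K$.

**Proposition 2.1** *Suppose that Assumption 1, (5) and (6) hold. Consider an iteration $k$ with $\|F(z^k)-y^k\|\le\delta$, $\|z^k-a\|\le2\ell\delta$, $a\in\mathcal B_{2\ell R}(z^0)$ and*

$$\|(I-\Pi_T)B(\bar M-F'(a))\|\le\theta/2. \tag{7}$$

*Then*

$$\|d^k\|\le\ell\|F(z^k)-y^k\|,\qquad\|F(z^{k+1})-y^k\|\le\tfrac12\|F(z^k)-y^k\|.$$

*Proof.* Write $z=z^k$, $S=S_k$, $A=F'(a)$ and $p=y^k-F(z)$. For $\|d\|\le\ell\delta$, (2) gives

$$\|F(z+d)-F(z)-Ad\|\le3L\ell\delta\|d\|=\frac{\theta}{2\ell}\|d\|. \tag{8}$$

By the definition of $M_k$,

$$M_k-A=(M_k-A)\Pi_S+(\bar M-A)(I-\Pi_S),\qquad\|(M_k-A)\Pi_S\|\le\sqrt n\,\tau.$$

Consequently, whenever $\|d\|\le\gamma\le\ell\delta$ and $\operatorname{dist}(d,S)\le\theta\gamma$,

$$\|F(z+d)-F(z)-M_kd\|\le\Big(\frac12+\frac1{16}+\chi\Big)\frac{\theta\gamma}{\ell}\le\kappa\gamma. \tag{9}$$

Assumption 1 provides $d^*$ with $z+d^*\in Z(y^k)$ and $\|d^*\|\le\ell\|p\|\le\ell\delta$. Since $B\bar M=I-\Pi_{T_0}$,

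$$d^*=\big(\Pi_{T_0}d^*+Bp\big)+B(\bar M-A)d^*+B(Ad^*-p).$$

The first term belongs to $S$. By (7), the second is within $\frac\theta2\|d^*\|$ of $T\subseteq S$. By (8), the third has norm at most $\frac\theta2\|d^*\|$. Hence $\operatorname{dist}(d^*,S)\le\theta\|d^*\|$.

Now (9) shows that $(d^*,\|d^*\|)$ is feasible for (3). Therefore $\|d^k\|\le\gamma_k\le\ell\|p\|$. Applying (9) to $(d^k,\gamma_k)$ and using the first constraint in (3), we obtain

$$\|F(z^{k+1})-y^k\|\le2\kappa\gamma_k\le\tfrac12\|p\|.\qquad\blacksquare$$

Condition (7) will follow from a version of the range finder estimate in [8] that allows inexact samples. We use two known facts about Gaussian matrices. Each holds with probability at least $1-e^{-t^2/2}$, for $t\geq0$.

- The smallest singular value of a standard Gaussian $r\times s$ matrix, $s\le r$, is at least $\sqrt r-\sqrt s-t$ [3, Theorem II.13].
- For a fixed matrix $X$ and a standard Gaussian matrix $G$ with $r$ columns, $\|XG\|\le\|X\|_\star+(\sqrt r+t)\|X\|$ [8, Propositions 10.1 and 10.3].

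**Lemma 2.2** *Let $E\in\mathbb R^{n\times n}$, let $r\le n$ be a positive multiple of $4$, and let $G\in\mathbb R^{n\times r}$ be standard Gaussian. With probability at least $1-2e^{-r/32}$, every unit vector $u$ satisfies*

$$\|E^Tu\|\le\frac4{\sqrt r}\|G^TE^Tu\|+\frac{16}{\sqrt r}\|E\|_\star .$$

*Proof.* Let the columns of $V$ be the leading $r/4$ right singular vectors of $E$, and put $X=E(I-VV^T)$. Then $\|X\|\le2\|E\|_\star/\sqrt r$, and $G^TV$ is standard Gaussian.

Take $t=\sqrt r/4$ in the two facts above. With the stated probability, the smallest singular value of $G^TV$ is at least $\sqrt r/4$, and $\|XG\|\le\frac72\|E\|_\star$. Write $E^Tu=x+X^Tu$, with $x$ in the range of $V$. Then

$$\frac{\sqrt r}4\|x\|\le\|G^Tx\|\le\|G^TE^Tu\|+\frac72\|E\|_\star .$$

The result follows from $\|E^Tu\|\le\|x\|+\|X\|$. ∎

**Theorem 2.3** *Suppose that (2), Assumption 1 and (5) hold, and run Algorithm 1 with the parameters (6). With probability at least $1-e^{-r/64}$:*

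*(i) the iterates remain in $\Omega\cap\mathcal B_{2\ell R}(z^0)$ and converge to a solution $\bar z$ of (1);*

*(ii) for $k\ge N-1$, we have $\|F(z^{k+1})\|\le\frac12\|F(z^k)\|$ and $\|z^k-\bar z\|\le2\ell\|F(z^k)\|$;*

*(iii) for every $\varepsilon\in(0,1]$, an iterate with $\|F(z^k)\|\le\varepsilon/(\ell^2L)$ is obtained with at most*

$$2N\min\{n,q+r\}+2N+2\lceil\log_2(1/\varepsilon)\rceil$$

*evaluations of $F$. For the least admissible $r$, this number is at most*

$$C\chi K\min\{n,\;q+\chi^2(\sigma+K)^2\}+2\lceil\log_2(1/\varepsilon)\rceil. \tag{10}$$

*Proof.* Put $e_k=\|F(z^k)-y^k\|$, $e_{-1}=0$ and $y^{-1}=F(z^0)$. We show by induction that, if (7) holds in all iterations before $k$, then

$$e_j\le\tfrac12e_{j-1}+\|y^j-y^{j-1}\|\quad(0\le j\le k),\qquad\|d^j\|\le\ell e_j\quad(0\le j<k). \tag{11}$$

This is clear for $k=0$. Suppose that (11) holds for $k$. The increments $\|y^j-y^{j-1}\|$ are at most $\delta/2$, have sum $R$, and vanish for $j\ge N$. Hence $e_j\le\delta$ for $j\le k$, and $\sum_{j\le k}e_j\le2R$. It follows that $z^0,\dots,z^k\in\mathcal B_{2\ell R}(z^0)$.

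If $k<N$, then $a=z^k$. If $k\ge N$, then $a=z^{N-1}$ and

$$\|z^k-a\|\le\ell\sum_{j=N-1}^{k-1}e_j\le2\ell\delta .$$

So, if (7) also holds in iteration $k$, Proposition 2.1 gives (11) for $k+1$.

Next we estimate the probability that (7) ever fails. It cannot fail if $T=\mathbb R^n$, and it cannot fail for the first time at an iteration $k\ge N$. Suppose therefore that $q+r<n$ and $k<N$, and condition on a past without failures. The matrix $E=B(\bar M-F'(z^k))$ is then fixed, and

$$\|E\|_\star\le\sigma+\ell L\|z^k-z^0\|\le\sigma+2K.$$

Each vector $Eg_i$ is within $\ell\tau$ of $T$. Thus, with $G=[g_1,\dots,g_r]$, every unit vector $u\perp T$ satisfies $\|G^TE^Tu\|\le\sqrt r\,\ell\tau$. By Lemma 2.2, except with probability $2e^{-r/32}$, all such $u$ satisfy

$$\|E^Tu\|\le4\ell\tau+\frac{16(\sigma+2K)}{\sqrt r}\le\frac\theta2 .$$

This is (7). Since $2N\le194\chi K\le r/64$, the total probability of failure is at most $2Ne^{-r/32}\le e^{-r/64}$.

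If no failure occurs, (11) holds for all $k$. For $k\ge N-1$ we have $e_k=\|F(z^k)\|$, $e_{k+1}\le e_k/2$ and $\sum_{j\ge k}\|d^j\|\le2\ell e_k$. As $\Omega$ is closed, (i) and (ii) follow.

Finally, $e_{N-1}\le\delta\le1/(\ell^2L)$, so $N-1+\lceil\log_2(1/\varepsilon)\rceil$ iterations suffice in (iii). Step 1 costs at most $2\min\{n,q+r\}$ evaluations when $k<N$, and nothing afterwards. Each iteration needs at most two other evaluations, one in Step 2 and one at $z^{k+1}$. ∎

**Corollary 2.4** *In Theorem 2.3, let $\Omega=\mathbb R^n$ and $\bar M=F'(z^0)$. On the event of that theorem, the tangent cone to the solution set at $\bar z$ is a subspace of dimension $q$.*

*Proof.* Let $z\in Z(y)$, $y\in\Sigma$ and $v\in\mathbb R^n$. For small $t>0$, (4) gives $z_t\in Z(y)$ with

$$\|z+tv-z_t\|\le\ell t\|F'(z)v\|+o(t).$$

An accumulation point $v'$ of $(z_t-z)/t$ is tangent to $Z(y)$ and satisfies $\|v-v'\|\le\ell\|F'(z)v\|$. Every tangent vector lies in $\ker F'(z)$. Taking $v$ in this kernel shows that the tangent cone equals the kernel. Taking $v$ orthogonal to it shows that all nonzero singular values of $F'(z)$ are at least $1/\ell$.

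In particular, $q=\dim\ker F'(z^0)$. Moreover, by (2), the Jacobians at two such points have the same rank whenever the points are less than $1/(\ell L)$ apart.

Let $\hat z^k$ be a point of $Z(y^k)$ nearest to $z^k$. Consecutive members of $z^0,\hat z^0,\hat z^1,\dots$ are at most $3\ell\delta<1/(\ell L)$ apart, and $\hat z^k\to\bar z$. Hence $\dim\ker F'(\bar z)=q$. ∎

Section 3 shows that randomization cannot be removed from Theorem 2.3. It can be avoided when the error bound is stable under perturbations.

**Assumption 2** Inequality (4) holds whenever $w\in\Omega$ and both $\operatorname{dist}(y,\Sigma)$ and $\|F(w)-y\|$ are at most $1/(\ell^2L)$.

**Algorithm 2**

**Step 0:** set $\eta=1/(8\ell)$, $\delta=1/(48\ell^2L)$, $M=\bar M$ and $k=0$. Define $N$ and $y^k$ as in Algorithm 1.

**Step 1:** set $p=y^k-F(z^k)$ and $W=\{0\}$. If $p=0$, set $d^k=0$ and go to Step 5.

**Step 2:** choose a unit vector $v\perp W$ with $Mv\in\operatorname{span}\{p\}$, and enlarge $W$ by $v$. Extend a linear map $D:W\to\mathbb R^m$ by $Dv=\partial_\tau F(z^k,v)$. For the $i$th quotient of this iteration, use $\tau=2^{-i}\eta/4$.

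**Step 3:** while some unit vector $w\in W$ has $\|Dw-Mw\|>\eta$, replace $M$ by $M+(Dw-Mw)w^T$ and $W$ by $W\cap w^\perp$.

**Step 4:** if $\dim W\le n-m$, return to Step 2. Otherwise, let $d^k$ have least norm in $\{d\in W\mid Md=p,\ z^k+d\in\Omega\}$.

**Step 5:** set $z^{k+1}=z^k+d^k$, increase $k$ by one and return to Step 1.

**Theorem 2.5** *Suppose that (2) and Assumption 2 hold, with $K$ and $\sigma$ as in (5). Then $n\ge m$, Algorithm 2 is well defined, and its iterates converge to a solution of (1). For $\varepsilon\in(0,1]$, it reaches $\|F(z^k)\|\le\varepsilon/(\ell^2L)$ with at most*

$$(n-m+2)\big(97K+\lceil\log_2(1/\varepsilon)\rceil\big)+128(\sigma+4K)^2$$

*evaluations of $F$.*

*Proof.* Consider an iteration with $0<\|p\|\le\delta$, and write $z=z^k$, $y=y^k$ and $A=F'(z)$. Apply (4) at $z$ to the right-hand side $F(z)+tu$, and let $t\downarrow0$. This gives, for every unit vector $u$, a vector $v$ with $Av=u$ and $\|v\|\le\ell$. Thus $n\ge m$, and the $m$th singular value of $A$ is at least $1/\ell$.

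Throughout Steps 2 and 3,

$$M(W)\subseteq\operatorname{span}\{p\},\qquad\|(D-A)|_W\|\le\eta/4.$$

The first relation persists because an update does not change $M$ on $w^\perp$. The second follows by adding the tolerances. Step 2 is possible because $\{v\mid Mv\in\operatorname{span}\{p\}\}$ has dimension at least $n-m+1$. An update $M_+$ in Step 3 satisfies

$$\|M_+-A\|_\star^2=\|M-A\|_\star^2-\|(M-A)w\|^2+\|(D-A)w\|^2\le\|M-A\|_\star^2-\eta^2/2. \tag{12}$$

Hence the inner loop ends, with $\dim W=n-m+1$ and $\|(M-A)|_W\|\le5\eta/4$.

Put $\hat A=M\Pi_W+A(I-\Pi_W)$. Since $\|\hat A-A\|<1/\ell$, this matrix is surjective. The subspace $\{d\mid\hat Ad\in\operatorname{span}\{p\}\}$ therefore has dimension $n-m+1$. It contains $W$, so it equals $W$.

On $\mathcal B_{2\ell\delta}(0)$, the map $H(d)=F(z+d)-F(z)-\hat Ad$ has Lipschitz constant at most $5\eta/4+2L\ell\delta\le1/(4\ell)$. Starting from $d_0=0$, let $z+d_{j+1}$ be a point of $Z(y+H(d_j))$ nearest to $z+d_j$. Inductively,

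$$\|d_1\|\le\ell\|p\|,\qquad\|d_{j+1}-d_j\|\le\ell\|H(d_j)-H(d_{j-1})\|\le\tfrac14\|d_j-d_{j-1}\|.$$

These estimates give $\|d_j\|\le2\ell\|p\|$ and $\|H(d_j)\|\le\delta/2$, so Assumption 2 applies at every stage. The limit $\hat d$ satisfies $z+\hat d\in\Omega$ and $\hat A\hat d=p$. It follows that $\hat d\in W$ and $M\hat d=p$. Thus $d^k$ exists, and

$$\|d^k\|\le2\ell\|p\|,\qquad\|F(z^{k+1})-y\|=\|H(d^k)\|\le\tfrac12\|p\|.$$

The induction used for (11) now shows that $\|p\|\le\delta$ in every iteration, that $\sum_k\|d^k\|\le4\ell R$, and that the iterates converge to a solution. The required accuracy is reached within $N-1+\lceil\log_2(1/\varepsilon)\rceil$ iterations, where $N\le97K$.

An iteration costs at most $n-m+2$ evaluations, plus one for each update. To count the updates, consider

$$\Big(\|M-F'(z^k)\|_\star+L\sum_{j\ge k}\|d^j\|\Big)^2 .$$

This quantity is initially at most $(\sigma+4K)^2/\ell^2$. By (2), it does not increase in Step 5. By (12), each update decreases it by at least $\eta^2/2$. So there are at most $128(\sigma+4K)^2$ updates. ∎

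## 3. Complexity results

We now consider arbitrary methods. A method is given $\Omega$, $z^0$, $F(z^0)$, $\bar M=F'(z^0)$ and the constants $\ell,L,K,\chi$. It evaluates $F$ exactly at points of $\mathbb R^n$. Each point is a measurable function of the previous answers and, for a randomized method, of a random seed. The method *succeeds* once it has evaluated $F$ at a point $z\in\Omega$ with $\|F(z)\|\le1/(\ell^2L)$.

Let $\mathcal P(n,q,K,\chi)$ consist of the problems with $n$ unknowns and any number of equations that satisfy (2), Assumption 1, (5) with $\sigma=0$, and $\dim T_0\le q$. Let $\mathcal N_{\rm det}$ be the least number of evaluations with which some deterministic method succeeds on every problem in this class. Define $\mathcal N_{\rm rand}$ in the same way for randomized methods, requiring probability at least $1/2$ on every problem.

Our examples hide their solutions near a moving point. Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Let $J\ge2$, and let $u_0,\dots,u_J\in\mathbb R^\nu$ be unit vectors, of which only $u_0$ is known to the method. Define

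$$c(t)=4(1-\lambda)u_{j-1}+4\lambda u_j,\qquad\lambda=\psi(3t-3j+2),\qquad t\in[j-1,j],$$

for $j=1,\dots,J$, and extend $c$ by constants outside $[0,J]$. This curve is smooth, and its first two derivatives are bounded by $C$. It moves only in the middle third of each interval.

**Lemma 3.1** *Let $1\le j\le J$. Suppose that $|\langle u_i,u_{i-1}\rangle|\le1/10$ for all $i$, and that $|\langle u_i,w\rangle|\le\|w\|/10$ for all $i\ge j$. Then $\|w-c(t)\|\ge1$ for every $t\ge j-1/3$.*

*Proof.* Since $\|c(t)\|\le4$, we may assume $\|w\|<5$. For these $t$, the expression for $c(t)$ contains some $u_i$, $i\ge j$, with coefficient at least $2$. It contains at most one other vector, which is adjacent to $u_i$ and has coefficient at most $2$. Hence $\langle c(t)-w,u_i\rangle\ge2-\frac15-\frac12\ge1$. ∎

We also use concentration on the sphere [18, Theorem 5.1.4]. If $u$ is uniform on the unit sphere of $\mathbb R^\nu$ and $f$ is $1$-Lipschitz, then $f(u)$ exceeds its mean by more than $s$ with probability at most $2e^{-c_0\nu s^2}$. For a fixed subspace $V$, the mean of $\|\Pi_Vu\|$ is at most $\sqrt{\dim V/\nu}$. Therefore

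$$\mathbb P\big(\|\Pi_Vu\|>1/10\big)\le2e^{-c_0\nu}\qquad\text{if }\dim V\le\nu/400. \tag{13}$$

**Proposition 3.2** *Suppose that a query $(t,w)$ is answered by $\min\{\|w-c(t)\|,1\}$, and that $\nu\ge C\ln J$ with $C$ large enough. For every randomized method there are $u_1,\dots,u_J$ such that, with probability at least $3/4$, none of its first $J\nu/800$ queries has both $t>J$ and $\|w-c(t)\|<1$.*

*Proof.* Draw $u_1,\dots,u_J$ independently and uniformly. By averaging, it suffices to prove the probability bound for each fixed seed of the method.

Divide the queries into $J$ rounds of length $\lfloor\nu/400\rfloor-1\ge\nu/800$. Consider a modified run in which a query of round $j$ receives the true answer if $t\le j$, and the answer $1$ otherwise. In this run, the queries before round $j$ are independent of $u_j$. During round $j$, the answers depend on $u_j$ only through its inner products with $u_{j-1}$ and with the queried vectors $w$.

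Condition on $u_1,\dots,u_{j-1}$. Orthonormalize $u_{j-1}$ and the vectors $w$ of round $j$ in order, supplying a new vector by a fixed rule whenever one is dependent. Each vector of this family is determined by the inner products of $u_j$ with its predecessors. Given those inner products, the remaining component of $u_j$ is uniform on a sphere in their orthogonal complement. So all the inner products have the same joint law as for a fixed orthonormal family, and (13) applies to their span.

Apply (13) also to the line through each vector $w$ of an earlier round. A union bound shows that, except with probability $2\nu J^2e^{-c_0\nu}\le1/4$, the hypotheses of Lemma 3.1 hold for every $j$ and every query of round $j$.

On this event all modified answers are true, so the modified and true runs coincide. Lemma 3.1 also gives $\|w-c(t)\|\ge1$ for every query with $t>J$. ∎

In the examples we write $x=w-c(t)$ and use two fixed smooth functions on $[0,\infty)$:

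- $\varphi$ is nondecreasing, equals $-1$ near $0$, equals $1$ on $[1,\infty)$, and satisfies $\varphi(\rho)=\rho-\frac12$ on $[\frac14,\frac34]$;
- $\beta$ takes values in $[0,1]$, equals $1$ on $[0,\frac12]$, and vanishes on $[1,\infty)$.

As functions of $(t,w)$, both $\varphi(\|x\|)$ and $\beta(\|x\|)$ have gradients and Hessians of norm at most $C$.

In each example, $R\le4J$, $\|F'\|\le C$, and (2) and (4) hold with absolute constants. We can thus use common absolute values of $\ell\ge1$, $L$ and $\chi$, with $L$ so large that $1/(\ell^2L)\le1/10$. The data given to the method do not depend on $u_1,\dots,u_J$. We put $t_y=y_1+J+1$, and $e=\|F-y\|$ denotes the residual at the point under consideration.

*Example 3.3* This example has a solution set of large dimension. Let $\Omega=\mathbb R^{1+\nu}$, $z^0=(0,\frac92u_0)$ and

$$F(t,w)=\begin{pmatrix}t-J-1\\ \varphi(\|x\|)\end{pmatrix}.$$

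Then $F(z^0)=(-J-1,0)$. The two rows of $F'(z^0)$ are orthonormal, so $\dim T_0=\nu-1=n-m$. Condition (2) holds because there are only two components, each with bounded Hessian.

Even Assumption 2 holds. If $\operatorname{dist}(y,\Sigma)\le1/10$ and $e\le1/10$, then $|F_2|\le1/5$, so $\|x\|=\frac12+F_2$. The point

$$\Big(t_y,\ c(t_y)+\big(\tfrac12+y_2\big)x/\|x\|\Big)$$

belongs to $Z(y)$ and is within $Ce$ of $(t,w)$.

One query in Proposition 3.2 determines one value of $F$. Moreover, $\|F\|<1$ forces $t>J$ and $\|x\|<1$. Thus randomized methods need at least $J\nu/800$ evaluations when $\nu\ge C\ln J$.

*Example 3.4* Here the initial Jacobian is orthogonal, but the constraints let the dimension of the solution set grow along the homotopy. Let $\nu\le J^2$, and take the convex set

$$\Omega=\{(t,w,s,\rho)\mid s\ge0,\ \|w-c(0)\|\le\rho\}\subset\mathbb R^{\nu+3}.$$

Put $g(t)=9\psi(t+1)$ and $\omega(t,w)=\psi(-t/J-1)\,\beta(\|w-c(0)\|/J)$. Define

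$$F(t,w,s,\rho)=\begin{pmatrix}t-J-1\\ \varphi(\|x\|)+s\\ \rho-g(t)\\ \omega(t,w)\,(w-c(0))\end{pmatrix},\qquad z^0=(-2J,c(0),1,0).$$

Then $F(z^0)=(-3J-1,0,0,0)$. The matrix $F'(z^0)$ is a permutation matrix, so $T_0=\{0\}$.

The function $\omega$ vanishes for $\|w-c(0)\|\ge J$, and satisfies $\|\nabla\omega\|\le C/J$ and $\|\nabla^2\omega\|\le C/J^2$. By the product rule, the Jacobian of the last block has spectral norm at most $C$. Its Lipschitz constant in the Frobenius norm is at most $C\sqrt\nu/J\le C$. This proves (2).

Let $y\in\Sigma$. For every $x'$ with $\|x'\|\le\min\{\frac12,g(t_y)\}$,

$$\big(t_y,\ c(t_y)+x',\ -\varphi(\|x'\|),\ g(t_y)\big)\in Z(y). \tag{14}$$

Indeed, the cone constraint holds for $t_y\le0$ because $c(t_y)=c(0)$, and for $t_y\ge0$ because $g(t_y)=9$. The last block vanishes because $x'=0$ if $t_y\le-1$, while $\omega=0$ if $t_y\ge-1$.

Now take a point of $\Omega$ with $e\le1/10$. Since $s\ge0$, we have $\|x\|\le\frac12+e$. We also have $\|x\|\le g(t)+e$: for $t\le0$ this follows from the cone constraint, and for $t\ge0$ from $g(t)=9$. As $|t-t_y|\le e$, the vector $x$ is within $Ce$ of an admissible $x'$. The corresponding point (14) proves Assumption 1.

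Again, one query in Proposition 3.2 determines one value of $F$, and a feasible point with $\|F\|<1$ has $t>J$ and $\|x\|<1$. Thus randomized methods need at least $J\nu/800$ evaluations when $C\ln J\le\nu\le J^2$.

*Example 3.5* This example has a unique solution and two more equations than unknowns. Put

$$v(t)=\psi(3t-3j+3)\,\psi(3j-3t)\,u_j,\qquad t\in[j-1,j],$$

and $v=0$ outside $[0,J]$. This smooth curve equals $u_j$ in the middle third of $[j-1,j]$. Let $\Omega=\mathbb R^{1+\nu}$, $z^0=(0,4u_0)$ and

$$F(t,w)=\begin{pmatrix}t-J-1\\ w-\beta(\|x\|)\big(c(t)+\langle v(t),x\rangle v(t)\big)\\ \beta(\|x\|)\langle v(t),x\rangle\\ 1-\beta(2\|x\|)\end{pmatrix}.$$

Then $F(z^0)=(-J-1,0,0,0)$. The matrix $F'(z^0)$ is an isometric embedding, so $T_0=\{0\}$.

For $\|x\|\ge1$, the map $F$ equals the affine map $F^\circ(t,w)=(t-J-1,w,0,1)$. On each slab $j-1\le t\le j$, and on the two remaining half-spaces, $F-F^\circ$ is a combination of at most four fixed unit vectors. Its scalar coefficients have gradients and Hessians bounded by $C$. This proves (2) and $\|F'\|\le C$.

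Let $y\in\Sigma$ and $e\le1/10$. The last component gives $\|x\|<\frac12$, so $\beta(\|x\|)=1$. Denoting the two middle blocks by $F_2$ and $F_3$, we obtain $x=F_2+F_3v(t)$, and hence $\|x\|\le2e$. It follows that $Z(y)=\{(t_y,c(t_y))\}$ and that Assumption 1 holds.

Suppose that $\nu\ge C\ln J$, and fix a deterministic method. Divide its queries into $J$ rounds of length $\lfloor\nu/2\rfloor$. We choose $u_j$ only at the end of round $j$, subject to two requirements:

- it is orthogonal to $u_{j-1}$ and to all vectors $w$ queried in round $j$;
- $|\langle u_j,w\rangle|\le\|w\|/10$ for all vectors $w$ queried earlier.

The first requirement leaves a subspace of dimension at least $\nu/2-1$. By (13), a uniform unit vector in it violates the second with probability at most $\nu Je^{-c_0\nu}<1$. So a suitable $u_j$ exists.

It remains to answer a query $(t,w)$ of round $j$ before $u_j$ has been chosen. If $t\le j-1$, the value is already determined. If $j-1\le t\le j-\frac13$, the first requirement gives

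$$\langle v,x\rangle=-4\lambda,\qquad c+\langle v,x\rangle v=4(1-\lambda)u_{j-1},\qquad\|x\|^2=\|w-4(1-\lambda)u_{j-1}\|^2+16\lambda^2 .$$

Here we used that either $\lambda=0$ or $v=u_j$. These expressions determine $F(t,w)$ without knowledge of $u_j$. If $t\ge j-\frac13$, we answer $F^\circ(t,w)$, which is correct by Lemma 3.1.

Every answer has norm at least $1$, because of its first component if $t\le J$ and its last component if $t>J$. Thus the method needs more than $J\lfloor\nu/2\rfloor$ evaluations.

**Theorem 3.6** *There is an absolute constant $C_1$ with the following property. Let $\chi\ge C_1$, $K\ge C_1$, $n\ge C_1\ln K$ and $0\le q\le n$. Then, for the class $\mathcal P(n,q,K,\chi)$,*

$$\mathcal N_{\rm rand}=\Theta\big(K\min\{n,q+K^2\}\big),\qquad\mathcal N_{\rm det}=\Theta(Kn).$$

*The constants in the lower bounds are absolute, and those in the upper bounds depend only on $\chi$. The deterministic lower bound holds already for $\Omega=\mathbb R^n$. The randomized lower bound holds already for convex $\Omega$, and for $\Omega=\mathbb R^n$ if $q\ge K^2$.*

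*Proof.* The randomized upper bound is (10) with $\sigma=0$ and $\varepsilon=1$. Choosing $r\ge n$ in (6) makes Algorithm 1 deterministic, and Theorem 2.3(iii) then gives the other upper bound.

For the lower bounds, take $J=\lfloor K/(4\ell^2L)\rfloor$, with the absolute constants of the examples. Then $J\ge c_0K$ and $\ell^2LR\le K$. An example with fewer than $n$ unknowns can be enlarged by unconstrained variables $z'$, starting at zero, and equations $z'=0$. This preserves the assumptions, the constants and $\dim T_0$, and it gives the method no information.

Example 3.5 with $\nu=n-1$ yields $\mathcal N_{\rm det}\ge c_0Kn$.

If $q\ge K^2$, use Example 3.3 with $\nu=\min\{q,n-2\}+1$. If $q<K^2$, use Example 3.4 with $\nu=\min\{n-3,J^2\}$. In both cases $\nu\ge c_0\min\{n,q+K^2\}$, which gives the bound for $\mathcal N_{\rm rand}$. For $C_1$ large enough, all three choices satisfy $J\ge2$ and $\nu\ge C\ln J$. ∎

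Example 3.3 satisfies Assumption 2. Hence the bound $O(K(n-m+K))$ of Theorem 2.5, for $\sigma=0$ and $\varepsilon=1$, also has optimal order when $m\ge2$ and $n-m\ge K\ge C_1$, even among randomized methods.

## 4. Final remarks

Under (2) and an error bound along the homotopy, a randomized quasi-Newton LP-Newton method converges with high probability from a remote starting point and an arbitrary initial matrix. Its evaluation count is bounded in terms of $q$, $K$, $\sigma$ and the accuracy, independently of the size of the system. For an exact initial Jacobian and fixed $\chi$, and in the range of Theorem 3.6, this count has optimal order. In that range, redundant equations force every deterministic method to pay the worst-case cost of finite differences.

The Frobenius norm in (2) matters. For systems $F(z)=Az+(f_i(z_i))_{i=1}^n$, one can take $L$ to be the largest Lipschitz constant of the $f_i'$. In general, however, $L$ may exceed its spectral counterpart by a factor $\sqrt{\min\{m,n\}}$.

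The results count exact evaluations only. The subproblems are assumed to be solved globally; for polyhedral $\Omega$, problem (3) is a second-order cone program. The difference quotients may use points outside $\Omega$, and the parameters require bounds for the constants of the problem. The numerical constants are large and have not been optimized, and no numerical experiments are reported. We have not determined the optimal dependence on $\chi$, or the randomized complexity of the unconstrained subclass when $q$ is much smaller than $K^2$.
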